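# A Cube-Root Barrier: Lower Bounds for Pruned Random Forests with One Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy a random forest can gain from pruning, with one uniform feature and Gaussian noise. The idealized single tree of Surjanovic, Henrey and Loughin (2024) has about $n^{1/3}$ terminal nodes and mean squared error of order $n^{-2/3}$. We prove that a pruned forest of ordinary CART trees, grown on bootstrap samples or proportional subsamples, improves on this rate by at most a power of $\log n$, provided that its trees keep on average at most $n^{2/3}/\mathrm{polylog}(n)$ terminal nodes. The bound holds for *every* nonconstant continuously differentiable regression function and every number of trees, even if an oracle that knows the function prunes all trees jointly. For rules that prune each tree from its own resample, such as alpha-trimming, we remove the size restriction under subsampling, and under the bootstrap with at most $n^{1/6}$ trees. Alpha-trimming attains the bound up to logarithms when the derivative never vanishes.

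## 1 Introduction

A regression tree is a step function, so it approximates a sloping curve poorly. With one feature, a step function with $k$ pieces has squared bias of order at least $k^{-2}$ wherever the curve has a nonzero slope. Balancing this against a variance of order $k/n$ gives the rate $n^{-2/3}$, however smooth the curve is. A random forest (RF; Breiman, 2001) averages many step functions and need not share this limitation. When split-points are drawn independently of the data, averaging improves the rate to $n^{-4/5}$ for twice differentiable curves, away from the boundary (Arlot and Genuer, 2014; Mourtada et al., 2020).

Surjanovic et al. (2024) propose *alpha-trimming*, which prunes the CART trees of a RF according to the local signal-to-noise ratio (SNR). They motivate the role of the SNR with a calculation for a single tree with equal cells and a linear mean. Their Proposition 3 leads to $k\asymp n^{1/3}$ and error of order $n^{-2/3}$. They also argue that a good pruning for an ensemble differs from a good pruning for one tree. One might therefore hope that a better penalty, or pruning all trees jointly, would carry the forest past the single-tree rate.

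We show that, for a very large class of pruning methods, it does not. With one uniform feature, Gaussian noise and any nonconstant $C^1$ mean, the error is at least $n^{-2/3}$ up to logarithms. The class contains every method, including oracles, whose trees have up to nearly the *square* of the ideal number of terminal nodes. Under proportional subsampling, or the bootstrap with at most $n^{1/6}$ trees, it also contains every rule that prunes each tree from its own resample. We do not assume that the trees are honest or balanced.

The bound holds at each regression function separately, straight lines included. It therefore does not follow from a minimax argument. Its cause is the split criterion: on short stretches where the noise happens to reverse the slope, CART rarely supplies an upward step, and pruning cannot create one.

Section 2 fixes notation. Section 3 states the lower bounds, shows that alpha-trimming attains them up to logarithms for strictly sloping curves, and compares them with earlier work. Section 4 lists what remains open. All proofs are in the appendix.

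## 2 Preliminaries and notation

Let $X_1,\dots,X_n$ be i.i.d. uniform on $[0,1]$ and let
$$Y_i=f(X_i)+\sigma\varepsilon_i,$$
where the $\varepsilon_i$ are i.i.d. standard normal and independent of the features. The function $f\in C^1[0,1]$ and the noise level $\sigma>0$ are fixed.

Each tree receives an independent vector $w$ of multiplicities, with total $m=\sum_iw_i$. We consider two schemes.

* **Bootstrap:** $w$ counts $n$ draws with replacement. Here we put $\rho=1$.
* **Proportional subsampling:** $w$ indicates a uniformly chosen subset of size $\lceil\rho n\rceil$, for a fixed $\rho\in(0,1]$.

Observations with $w_i>0$ are *in-bag*. For an interval $I$ of length $|I|$, write
$$W(I)=\sum_{X_i\in I}w_i,\qquad V(I)=\sum_{X_i\in I}w_i^2,\qquad \bar Y(I)=\frac1{W(I)}\sum_{X_i\in I}w_iY_i.$$

A *node* is an interval $N=[a,b)$. Its candidate split-points are the midpoints between its consecutive in-bag feature values. The *score* of a candidate $s$, with $L=[a,s)$ and $R=[s,b)$, is
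$$\Delta(N,s)=\sqrt{\frac{W(L)W(R)}{W(N)}}\,\big(\bar Y(R)-\bar Y(L)\big)=\sqrt{\frac{W(N)W(R)}{W(L)}}\,\big(\bar Y(R)-\bar Y(N)\big).\tag{1}$$
Its square is the decrease in the sum of squared errors. CART chooses the candidate attaining $\Delta(N)=\max_s|\Delta(N,s)|$, and ties have probability zero. The split is *upward* if its score is positive and *downward* otherwise. The *full tree* continues until every node has one distinct in-bag observation.

A *pruning* $T$ is any tree obtained by making some nodes of the full tree terminal. It has $K(T)$ terminal nodes, or leaves, and its prediction $\hat f_T$ equals $\bar Y(I)$ on each leaf $I$. For a forest of prunings $T_1,\dots,T_B$, put
$$\hat F=\frac1B\sum_{b=1}^B\hat f_{T_b},\qquad \bar K=\frac1B\sum_{b=1}^BK(T_b),\qquad \mathcal R_J=\mathbb E\int_J(\hat F-f)^2,$$
and write $\mathcal R=\mathcal R_{[0,1]}$.

## 3 Limits of pruned random forests

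### 3.1 Pruning rules

A *pruning procedure* is any measurable choice of $T_1,\dots,T_B$. It may use all the data, all the trees, and the true $f$ and $\sigma$.

An *in-bag rule* sees the data only through the tree's own resample. It may still depend on $n$, $f$, $\sigma$ and independent random numbers. Depth limits, minimum node sizes for splitting, impurity thresholds and cost-complexity pruning are in-bag rules.

Alpha-trimming with a given $\alpha\ge0$ is also an in-bag rule. It visits nodes from the bottom up. At a node $N$, let $v_N$ be the total sum of squared errors (SSE) of the current leaves below $N$, divided by $W(N)$. A child $I$ that is a leaf receives the information value
$$\iota(I)=W(I)\log(2\pi v_N)+\mathrm{SSE}(I)/v_N.$$
Any other child carries a stored value. The split is kept if
$$\iota(L)+\iota(R)+3\alpha\log W(N)<W(N)\log\frac{2\pi\,\mathrm{SSE}(N)}{W(N)}+W(N),\tag{2}$$
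and the left side is then stored as $\iota(N)$. Otherwise $N$ becomes a leaf. If $v_N=0$, it is replaced by $\mathrm{SSE}(N)/(2W(N))$. This is the exact-arithmetic form of the convention in Appendix B of Surjanovic et al. (2024).

### 3.2 Theoretical results

Our main result applies to arbitrary pruning procedures.

**Proposition 1.** *Use the bootstrap or proportional subsampling. There is a constant $\kappa$, depending only on $\rho$, with the following property. Let $f\in C^1[0,1]$ be nonconstant on an interval $J$, and let $n\ge n_0(f,\sigma,J,\rho)$. Then, for every $B$ and every pruning procedure,*
$$\mathbb E\bar K\le \frac{n^{2/3}}{(\log n)^{\kappa}}\qquad\text{implies}\qquad \mathcal R_J\ge\frac{n^{-2/3}}{(\log n)^{\kappa}}.$$

The bound is local: the forest cannot do better on any fixed interval where there is a slope. The size condition is needed in our proof because the length of a leaf differs slightly from its share of the resample. With enough leaves, an oracle might exploit these discrepancies. In the next two cases, keeping that many leaves is itself too costly.

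**Proposition 2.** *Let $f\in C^1[0,1]$ be nonconstant, and suppose that one of the following holds.*

*(a) The trees use proportional subsampling and $B$ is arbitrary. Each tree is pruned by a rule from a deterministic list of at most $n$ in-bag rules. The choice from the list may depend on all the data.*

*(b) The trees use the bootstrap, $B\le n^{1/6}$, and all trees are pruned by the same prespecified in-bag rule.*

*Then, with no restriction on tree size, $\mathcal R\ge n^{-2/3}(\log n)^{-\kappa'}$ for $n\ge n_0(f,\sigma,\rho)$, where $\kappa'$ depends only on $\rho$.*

Part (a) covers alpha-trimming with $\alpha$ selected from a grid by out-of-bag error. Part (b) covers every deterministic sequence $\alpha_n\ge0$, including the best one for $f$.

The exponent $2/3$ is sharp, and alpha-trimming already achieves it.

**Proposition 3.** *Suppose that $f\in C^1[0,1]$ and that $f'$ has no zero. Grow trees under either resampling scheme to any fixed minimum node size, and alpha-trim them with $\alpha=(\log n)^{20}$. Then, uniformly in $B$,*
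$$\mathbb E\bar K=O(n^{1/3}),\qquad \mathcal R=O\big(n^{-2/3}(\log n)^{32}\big).$$

For such $f$, no procedure covered by Propositions 1 and 2 improves on tuned alpha-trimming by more than a power of $\log n$. We have not optimized these powers, and our value of $\kappa$ is very large.

A different tuning parameter does improve the exponent. The following is a standard calculation for bagged nearest neighbours, included for comparison.

**Proposition 4.** *If $f\in C^2[0,1]$, a forest of $B\ge n$ full trees, each grown on $\lceil n^{1/4}\rceil$ observations drawn without replacement, has $\mathcal R=O(n^{-3/4})$.*

Pruning and small subsamples are often regarded as interchangeable ways to regularize a forest. Here small subsamples are polynomially better than every pruning method covered above, at every nonconstant $C^2$ function.

### 3.3 Previous work

The closest lower bound that we know is by Chetverikov et al. (2026). They prove that a bootstrap CART forest with one feature and a fixed node size is inconsistent for any number of trees, extending results of Lin and Jeon (2006) for nonadaptive trees. Like ours, their proof uses a local event on which the responses are misleading. It relies on the leaves having bounded size, and so does not give a rate for a tuned forest. We allow leaves of all sizes, selected by an oracle, which requires an analysis of the split criterion.

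Tan et al. (2022) prove lower bounds for single honest trees on additive models. Cattaneo et al. (2022) give pointwise lower bounds for adaptive trees, and Klusowski (2021) gives lower bounds for forests with midpoint splits. Xu et al. (2026) show that a single CART tree stopped by impurity decrease attains locally adaptive rates for smoothness at most one, under a sufficient impurity decrease condition. They also show that a minimum leaf size cannot adapt in this way. Proposition 3 is an analogue of their upper bound for alpha-trimming, and Lemma 2 below resembles their regularity lemma for splits. These results leave open whether averaging pruned CART trees can exploit higher smoothness.

Bühlmann and Yu (2002) and Banerjee and McKeague (2007) show that the split-point of a stump fluctuates on the scale $n^{-1/3}$. Our argument works on this scale, but must control all depths at once. It does not require the population split-points to be unique. Duroux and Scornet (2018) obtain the same upper bound for pruned and subsampled median forests, and observe similar performance for the two versions of Breiman's forest. Propositions 2(a) and 4 separate the two versions for CART.

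Our change of measure follows the two-point method of Le Cam, in the spirit of Brown and Low (1996). Lemma 1 is the familiar optimality condition for two-means clustering. For the bagged nearest-neighbour calculations behind Proposition 4, see Biau et al. (2010) and Demirkaya et al. (2024).

## 4 Conclusion

With one uniform feature and Gaussian noise, the single-tree calculation behind alpha-trimming gives the best exponent available to the whole forest, for all pruning methods covered by Propositions 1 and 2. Within that class, a better penalty or joint pruning can gain only logarithmic factors over the rate $n^{-2/3}$.

Two questions remain open. First, we do not know whether the size condition in Proposition 1 can be dropped entirely. In particular, we do not cover bootstrap forests that both violate it and have more than $n^{1/6}$ trees. Second, our proof uses the ordering of the line, and we make no claim about several features.

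## Appendix A: Proofs

Throughout, $n$ is large and
$$\lambda=(\log n)^4,\qquad \ell_0=\lambda n^{-1/3}.$$
A node is *long* if its length is at least $\ell_0$. Positive constants $c,C$ may depend on $f,\sigma,J,\rho$ and may change from line to line.

### A.1 Regular samples and CART splits

Suppose that $Y_i=g(X_i)+\sigma\varepsilon_i$, where $g$ is $f$ or a bounded perturbation of it. For one tree, let $\Omega(g)$ be the event that the following hold.

* **(R1)** $\max_iw_i\le\log n$ and $\sum_iw_i^2\le3m$.
* **(R2)** For all intervals $I$ and $q\in\{1,2\}$, $\big|\sum_{X_i\in I}w_i^q-|I|\sum_iw_i^q\big|\le\lambda(1+\sqrt{m|I|})$.
* **(R3)** For all intervals $I$, $\sigma\big|\sum_{X_i\in I}w_i\varepsilon_i\big|\le\lambda\sqrt{W(I)}$.
* **(R4)** Any $k=\lceil20\log n\rceil$ consecutive distinct in-bag observations have responses with range at least $\sigma/4$. Also, $|Y_i-Y_j|\ge n^{-12}$ for $i\ne j$.

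This event fails with probability $O(n^{-10})$, for the following reasons.

For (R1), bootstrap counts are independent Poisson(1) variables conditioned on an event of probability at least $cn^{-1/2}$. Apply the Poisson tail bound, and Hoeffding's inequality to the truncated squares. For (R2), condition on $w$, apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity. For (R3), given $(X,w)$ there are at most $n^2$ Gaussian sums, with variances at most $\sigma^2W(I)\log n$. For (R4), a response lies within $\sigma/4$ of a given number with probability below $1/5$, and within $n^{-12}$ with probability $O(n^{-12})$. Union bounds finish the argument.

Predictions are bounded by $\max_i|Y_i|$. By the Cauchy–Schwarz inequality, the complement of $\Omega(g)$ therefore contributes negligibly to every expectation below.

On $\Omega(g)$ we have $W(I)=(1+o(1))m|I|$ uniformly over $|I|\ge\lambda^3/n$. We also have
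$$|W(I)-m|I||\le C\lambda^2\sqrt{W(I)}\quad\text{if }W(I)\ge1,\tag{3}$$
$$\Delta(N)\le \operatorname{osc}_N(g)\sqrt{\min\{W(L),W(R)\}}+2\lambda,\tag{4}$$
where $L,R$ are the children of $N$ and $\operatorname{osc}_N(g)=\sup_Ng-\inf_Ng$. Finally,
$$\Delta(N)\ge \frac{W(I)\,|\bar Y(I)-\bar Y(N)|}{\sqrt{W(N)}}\quad\text{for every interval }I\subset N.\tag{5}$$
To see (5), note from (1) that the sum of $w_i(Y_i-\bar Y(N))$ over a final segment of $N$ is at most $\Delta(N)\sqrt{W(N)}/2$ in absolute value. An interval is the difference of two final segments.

**Lemma 1.** *Suppose that CART splits a node into $L$ and $R$. Let $I$ be a final segment of $L$ and $I'$ an initial segment of $R$, both of positive weight. Then $\bar Y(I)\le\bar Y(I')$ if the split is upward, and $\bar Y(I)\ge\bar Y(I')$ if it is downward.*

*Proof.* Take the upward case and let $\tau=(\bar Y(L)+\bar Y(R))/2$. Changing the prediction on $I$ from $\bar Y(L)$ to $\bar Y(R)$ changes the SSE by
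$$2W(I)\big(\bar Y(R)-\bar Y(L)\big)\big(\tau-\bar Y(I)\big).$$
The new fit has at most one jump, so optimality gives $\bar Y(I)\le\tau$. Likewise $\bar Y(I')\ge\tau$. The downward case is symmetric. ∎

**Lemma 2.** *Suppose that $f'\ge\beta>0$ on $J$ and $\|g-f\|_\infty\le\lambda^{1/2}n^{-1/3}$. Let $J_1$ be the middle half of $J$. On $\Omega(g)$, every long node $N$ that meets $J_1$ or lies in $J$ has the following properties:*

1. *$\Delta(N)^2\ge cn|N|^3$.*
2. *Both children have length at least $c|N|$.*
3. *If the split-point lies in $J_1$, the split is upward.*

*Proof.* We have $|N\cap J|\ge|N||J|/4$. On any interval of length at least $c|N|$, the noise and the perturbation $g-f$ change the weighted mean by $O(\lambda^{1/2}n^{-1/3})=o(|N|)$. The response means on the two outer thirds of $N\cap J$ therefore differ by at least $c|N|$. One of them differs from $\bar Y(N)$ by at least half as much, and (5) gives the first claim.

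In particular, $\Delta(N)\ge c\lambda^{3/2}$. By (4), both children have weight at least $cn|N|$, and (3) gives the second claim.

For the third, let $s\in J_1$ be the split-point. Take $r=c|N|$ small enough that $[s-r,s+r)\subset N\cap J$. The weighted mean of $f$ is at most $f(s)$ on $[s-r,s)$ and at least $f(s)+\beta r/5$ on $[s,s+r)$. The response means are in the same strict order, so Lemma 1 excludes a downward split. ∎

### A.2 Proof of Proposition 1

We reverse the slope of $f$ on a short window. Under the altered model, we show that even the most favourable pruning of a tree rises very little across the window, in expectation. The two models are close enough that the whole forest fails to rise with non-negligible probability under the true model as well.

After changing the sign of $Y$ if necessary and shrinking $J$, assume that $\beta\le f'\le2\beta$ on $J$ for some $\beta>0$. Let $J_0$ be the middle third of $J$. Put $\theta=1/1000$ and define $h$ by
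$$M^2:=\frac{\beta^2mh^3}{\sigma^2}=A\log\log n,$$
where the absolute constant $A$ is chosen below.

For $x\in J_0$, let $U=[x-3h,x+3h)\subset J_1$, and let $\bar f$ be the Lebesgue average of $f$ over $U$. Define $g=f$ outside $U$ and
$$g(u)=\bar f-\theta\beta(u-x),\qquad u\in U.$$
The difference $\varphi=g-f$ is monotone on $U$, has integral zero, and satisfies $|\varphi|\le15\beta h$. Write $P$ and $Q=Q_x$ for the laws with regression functions $f$ and $g$.

Measure the rise of a function $\psi$ by
$$D(\psi)=\frac1h\Big(\int_x^{x+h}\psi-\int_{x-h}^x\psi\Big).$$
Then $D(f)\ge\beta h$. Let $K_x(T)$ count the leaves of $T$ contained in $U$. For one full tree, define
$$\Gamma_x=\max_T\Big(D(\hat f_T)-\frac{\beta h}4-\frac{\lambda^4K_x(T)}{nh}\Big)_+,$$
where the maximum is over all prunings.

**Lemma 3.** *For a suitable absolute constant $A$, we have $\int_{J_0}\mathbb E_{Q_x}\Gamma_x\,dx=o(h)$.*

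We first deduce Proposition 1. By the lemma, $\mathbb E_{Q_x}\Gamma_x\le\beta h/8$ for a set of $x$ of measure at least $|J_0|/2$. Fix such an $x$, and let $E_x$ be the event that the average of $\Gamma_x$ over the $B$ trees is at most $\beta h/4$. Markov's inequality gives $Q(E_x)\ge1/2$. Moreover,
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\Big(\int_0^1e^{\varphi^2/\sigma^2}\Big)^n\le\exp\Big(\frac{2n}{\sigma^2}\int\varphi^2\Big)\le(\log n)^{\kappa_0},\qquad\kappa_0=\frac{2700A}{\rho}.$$
By the Cauchy–Schwarz inequality, $P(E_x)\ge\frac14(\log n)^{-\kappa_0}$.

On $E_x$, every choice of prunings satisfies
$$\frac1h\int_{x-h}^{x+h}|\hat F-f|+\frac{\lambda^4}{nh}\cdot\frac1B\sum_bK_x(T_b)\ge\frac{\beta h}2 .$$
Take expectations under $P$ and integrate over $x$. Since $\int K_x(T)\,dx\le6hK(T)$,
$$2\,\mathbb E\int_J|\hat F-f|+\frac{6\lambda^4}{n}\,\mathbb E\bar K\ge\frac{|J_0|\beta h}{16}(\log n)^{-\kappa_0}.$$
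Set $\kappa=2\kappa_0+18$. Under the size condition, the second term on the left is negligible. Since $h\ge cn^{-1/3}$, another application of Cauchy–Schwarz proves the proposition. ∎

### A.3 Proof of Lemma 3

Steps 1 to 3 show that $\Gamma_x=0$ with high probability. This is not enough, because a rare split near the root could put a very large jump in the window. Steps 4 and 5 control these jumps.

In Steps 1 to 3 we use the coordinates $v=(u-x)/h$ and $y=(Y-\bar f)/(\theta\beta h)$, which do not affect CART. The window becomes $[-3,3)$, and under $Q$ the regression function there is $-v$. Put
$$p(I)=\frac{W(I)}{mh},\qquad S(I)=\frac1{mh}\sum_{X_i\in I}w_iy_i,\qquad\bar y(I)=\frac{S(I)}{p(I)},\qquad S^*=\sup_{I\subset[-3,3)}|S(I)|.$$

**Step 1: a bound for all prunings.** Let $a_-$ be the largest value of $(-\bar y(I))_+$ over nodes $I=[u,s)$ of the full tree with $u<-3$ and $|s|<1$. Let $a_+$ be the largest value of $(\bar y(I))_+$ over nodes $I=[s,u)$ with $|s|<1$ and $u>3$. An empty maximum is zero.

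For any pruning,
$$\frac{D(\hat f_T)}{\theta\beta h}=\sum_{\text{leaves }I}\bar y(I)\int_{I\cap[-1,1]}\operatorname{sgn}(v)\,dv .$$
Only leaves with an endpoint in $(-1,1)$ contribute. At most one of these extends beyond the window on the left. Its integral is $|s|-1\in[-1,0]$, so it contributes at most $a_-$. Similarly, a leaf extending beyond the window on the right contributes at most $a_+$.

For a leaf inside the window, write its integral as $c_I|I|$ with $|c_I|\le1$. Its contribution is at most
$$c_IS(I)+|\bar y(I)|\,\big||I|-p(I)\big|.$$
The leaves inside $[-1,0]$ have $c_I=-1$ and their union is an interval. The same holds for $[0,1]$ with $c_I=1$. At most three other leaves have $c_I\ne0$. Hence $\sum c_IS(I)\le5S^*$.

On $\Omega(g)$, (R3) and (3) give, for each leaf inside the window,
$$\theta\beta h\,|\bar y(I)|\,\big||I|-p(I)\big|\le\Big(3\beta h+\frac{\lambda}{\sqrt{W(I)}}\Big)\frac{C\lambda^2\sqrt{W(I)}}{mh}\le\frac{\lambda^4}{nh},$$
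where we used $h\sqrt{W(I)}\le CM$. Therefore, on $\Omega(g)$,
$$\Gamma_x\le\theta\beta h\,(5S^*+a_-+a_+-250)_+.\tag{6}$$

**Step 2: a good event.** Let $\eta=10^{-4}$, and let $G$ be the event that the following hold.

* **(G1)** For every interval $I\subset[-3,3)$, we have $|p(I)-|I||\le\eta$ and $|S(I)+\int_Iv\,dv|\le\eta$.
* **(G2)** There are points $q_+\in[1,2]$ and $q_-\in[-2,-1]$ such that $|S(I)|\le9\sqrt{p(I)}$ for every interval $I\subset[-3,3)$ containing either point.

On $G$ we have $S^*\le5$. We claim that also $a_\pm\le102$, so that $\Gamma_x=0$ on $G\cap\Omega(g)$ by (6). By the symmetry $(v,y)\mapsto(-v,-y)$, it suffices to treat $a_-$.

Let $I=[u,s)$ be a node with $u<-3$ and $|s|<1$. Let $N=[a,b)$ be its smallest ancestor containing $q_+$. The split-point $t$ of $N$ satisfies $s\le t\le q_+<b$.

*Case 1: $b\ge t+0.1$.* By (G1), the means on $[t-0.1,t)$ and $[t,t+0.1)$ are within $0.01$ of $-t+0.05$ and $-t-0.05$, respectively. By Lemma 1 the split is downward. Applying that lemma again gives
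$$\bar y([u,t))\ge\bar y([t,t+0.1))\ge-3.$$

*Case 2: $b<t+0.1$.* Put $\mu=\bar y(N)$, and let $\delta$ be the largest absolute score in $N$, computed from $p$ and $y$. The right child contains $q_+$ and has $p(R)\le0.11$, while $p(L)\ge1.99$. By (1) and (G2),
$$\delta\le1.03\,(9+|\mu|/3)\le10+0.4|\mu|.$$
The interval $[-2,b)$ has mass at least $2.99$ and mean at most $2$ in absolute value. Using it as the right part of a competing split gives $\delta\ge|\mu|-2$. It follows that $|\mu|\le20$ and $\delta\le18$. The interval $[u,b)$ has mass at least one, and is either $N$ or the right part of a competing split. Thus $\bar y([u,b))\ge\mu-\delta\ge-38$.

In both cases there is an $e\in[s,2.1]$ with $\bar y([u,e))\ge-38$. Removing $[s,e)$ gives
$$S(I)\ge-38\,(p(I)+3.2)-5.$$
As $p(I)\ge1.99$, we obtain $\bar y(I)\ge-102$, which proves the claim.

**Step 3: the probability of $G$.** We show that, for an absolute constant $c_0>0$,
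$$Q(\Omega(g)\setminus G)\le C(\log n)\,e^{-c_0M^2}.\tag{7}$$
Condition on $(X,w)$ satisfying (R1) and (R2). Then $V(U)\le19mh$. By (R2), uniformly over intervals in the window, $p(I)=|I|+o(1)$ and the mean of $S(I)$ is $-\int_Iv\,dv+o(1)$. The noise in $S(I)$ is
$$\xi(I)=\frac{\sum_{X_i\in I}w_i\varepsilon_i}{\theta M\sqrt{mh}}.$$
Ordered partial sums of $w_i\varepsilon_i$ are distributed as a Brownian motion $\mathbb B$ evaluated at the partial sums of $w_i^2$. By the reflection principle, (G1) fails with probability at most $Ce^{-c_0M^2}$.

For (G2), call an interval $I\subset U$ *heavy* if $V(I)>50W(I)$. The in-bag points lying in heavy intervals can be covered by heavy intervals with no point covered more than twice. Their total weight is therefore at most $2V(U)/50\le0.76mh$. Since $p([1,2])=1+o(1)$, some in-bag point $q_+\in[1,2]$ lies in no heavy interval. This point depends only on $(X,w)$.

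The reflection principle on dyadic time blocks gives
$$\Pr\Big(\sup_{1\le t\le3n}|\mathbb B(t)|/\sqrt t>z\Big)\le C(\log n)e^{-z^2/4}.$$
Apply this with $z=\theta M/15$ to the partial sums going left and right from $q_+$. Outside the exceptional event, every $I\subset U$ containing $q_+$ satisfies
$$|\xi(I)|\le\frac{2z\sqrt{50W(I)}}{\theta M\sqrt{mh}}\le\sqrt{p(I)}.$$
The mean of $S(I)$ is at most $3p(I)\le8\sqrt{p(I)}$ in absolute value. The same argument supplies $q_-$, and (7) follows.

**Step 4: the cost of failure.** We return to the original coordinates. Let $H$ be the largest length of a long node whose split-point lies in $(x-h,x+h)$. Define $H^*$ in the same way with $U$ in place of $(x-h,x+h)$. Each is zero if there is no such node.

On $\Omega(g)$ we have $S^*\le C\lambda$. If $I$ appears in the definition of $a_\pm$, its inner endpoint is the split-point of an ancestor. Hence $|I|\le\ell_0+H$. Also $W(I)\ge mh$, so
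$$|\bar Y(I)-\bar f|\le C(\ell_0+H)+\lambda/\sqrt{mh}\le C(\lambda h+H).$$
By (6) and Step 2,
$$\Gamma_x\le C\lambda h\,\mathbf 1(G^c)+CH\qquad\text{on }\Omega(g).\tag{8}$$

Under $P$, the quantity $H^*$ is small on average over $x$. On $\Omega(f)$, Lemma 2 shows that every long node meeting $J_1$ has depth at most $C\log n$. Nodes of equal depth are disjoint, so the lengths of these nodes sum to at most $C\log n$. Each split-point belongs to $U$ for a set of $x$ of measure at most $6h$. Therefore
$$\int_{J_0}\mathbb E_PH^*\,dx\le Ch\log n.\tag{9}$$

**Step 5: the reversed slope repels splits of long nodes.** We prove, after decreasing $c_0$ if necessary, that
$$\mathbb E_Q\big[H\,\mathbf 1(\Omega(g))\big]\le2e^{-c_0M^2}\,\mathbb E_PH^*.\tag{10}$$
Condition again on $(X,w)$ satisfying (R1) and (R2). Let $Z=\sum_{X_i\in U}w_iY_i$, and let $\mathcal F$ be generated by $Z$ and the responses outside $U$.

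Call a split *outer* if it leaves all in-bag points of $U$ on one side. Starting from the root $N_0$, obtain $N_{j+1}$ by making the best outer split of $N_j$ and keeping the side with those points. Stop when no outer split exists. Let $\gamma_j$ be the absolute score of the best outer split, with $\gamma_j=0$ at the last node. All $N_j$ and $\gamma_j$ are $\mathcal F$-measurable.

For a candidate $s\in(x-h,x+h)$, put $U_s=U\cap[s,1]$ and
$$\zeta(s)=\sum_{X_i\in U_s}w_i\big(Y_i-\bar Y(U)\big).$$
For $t\in[\ell_0,1]$, let $A_t$ be the event that, for some such $s$ and some $j$,
$$|N_j|\ge t,\qquad\Delta(N_j,s)\ge\gamma_j,\qquad\zeta(s)\ge0.$$
Up to null sets,
$$\{H\ge t\}\cap\Omega(g)\ \subset\ A_t\ \subset\ \{H^*\ge t\}.\tag{11}$$

For the first inclusion, take the node attaining $H$. By Lemma 2 its split is upward and its children have length at least $c\ell_0>4h$. It therefore contains $U$. All its ancestors were split by outer splits, so it is one of the $N_j$. Its score is at least $\gamma_j$, and Lemma 1 gives $\zeta(s)\ge0$.

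For the second inclusion, the actual tree follows $N_0,N_1,\dots$ until its first split that is not outer. On $A_t$ this happens no later than $N_j$. That split-point lies in $U$, and its node has length at least $t$.

By (1), $\Delta(N_j,s)$ is an increasing affine function of $\zeta(s)$ with $\mathcal F$-measurable coefficients. Consequently
$$A_t=\Big\{\max_s\big(\zeta(s)-b(s)\big)\ge0\Big\}$$
for some $\mathcal F$-measurable numbers $b(s)\ge0$.

We now compare the probabilities of $A_t$ under $P$ and $Q$. Under either law, Gaussian regression on $Z$ gives
$$\zeta(s)=\mathbb E\zeta(s)+r(s)(Z-\mathbb EZ)+\zeta^\circ(s),\qquad r(s)=\frac{V(U_s)}{V(U)}-\frac{W(U_s)}{W(U)}.$$
Here $\zeta^\circ$ is independent of $\mathcal F$. Under both laws it is distributed as $\sigma$ times a Brownian bridge on $[0,V(U)]$, evaluated at the times $V(U_s)$. By (R2), $r(s)=O(\lambda/\sqrt{mh})$.

Because $\varphi$ is monotone on $U$ with integral zero, (R2) and integration by parts give
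$$\mathbb E_QZ-\mathbb E_PZ=O(h\lambda\sqrt{mh}).$$
Consider the $\mathcal F$-measurable event $E=\{|Z-\mathbb E_QZ|\le\lambda\sqrt{W(U)}\}$, which contains $\Omega(g)$. On $E$, the term $r(s)(Z-\mathbb EZ)$ is $O(\lambda^2)$ under both laws. Also on $E$, the density of $Q$ with respect to $P$ on $\mathcal F$ is $\exp(O(h\lambda^2))\le2$.

Next,
$$\zeta(s)=\frac{W(U_s)W(U\setminus U_s)}{W(U)}\big(\bar Y(U_s)-\bar Y(U\setminus U_s)\big).$$
The first factor is at least $mh$, and the weighted mean positions of the two parts differ by $(3+o(1))h$. Hence
$$\mathbb E_P\zeta(s)\ge2\beta mh^2,\qquad\mathbb E_Q\zeta(s)\le-2\theta\beta mh^2.$$
Put $z=\theta\beta mh^2/2$ and $\Xi=\max_s(\zeta^\circ(s)-b(s))$, with $b$ held fixed. Since $mh^2\gg\lambda^2$, on $E$ we have
$$P(A_t\mid\mathcal F)\ge\Pr(\Xi\ge0),\qquad Q(A_t\mid\mathcal F)\le\Pr(\Xi\ge2z).\tag{12}$$

We use the Gaussian isoperimetric inequality (Borell, 1975) in the following form. If $\Xi$ is an $L_0$-Lipschitz function of a standard Gaussian vector and $\Pr(\Xi\ge z)=1-\Phi(a)$, then
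$$\Pr(\Xi\ge z+rL_0)\le1-\Phi(a+r)\qquad\text{for all }r\ge0.$$
When $a\ge0$, the right side is at most $e^{-r^2/2}(1-\Phi(a))$.

In our case we may take $L_0=\sigma\sqrt{V(U)}$, so that $z^2/L_0^2\ge\theta^2M^2/76$. Because $b\ge0$, the law of the maximum of a Brownian bridge gives $\Pr(\Xi\ge z)\le e^{-2z^2/L_0^2}\le1/2$. Thus $a\ge0$, and
$$\Pr(\Xi\ge2z)\le e^{-c_0M^2}\Pr(\Xi\ge z)\le e^{-c_0M^2}\Pr(\Xi\ge0).$$
Together with (11), (12) and the density bound, this yields
$$Q\big(H\ge t,\ \Omega(g)\big)\le2e^{-c_0M^2}P(H^*\ge t).$$
Both $H$ and $H^*$ take values in $\{0\}\cup[\ell_0,1]$, so the inequality extends to all $t>0$. Integrating over $t$ and $(X,w)$ proves (10).

Combining (7) to (10),
$$\int_{J_0}\mathbb E_{Q_x}\Gamma_x\,dx\le Ch\,(\log n)^{5-c_0A}+o(h).$$
The choice $A=6/c_0$ completes the proof. ∎

### A.4 Proof of Proposition 2

We show that a tree with many leaves must fit much of the noise, and then that averaging cannot remove this fitted noise.

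Use the inner product $\langle a,b\rangle=\sum_iw_ia_ib_i$, and identify functions with their values at the $X_i$. Let $\Pi_T$ be the orthogonal projection onto vectors that are constant on the leaves of $T$. Put $\Lambda(T)=\|\Pi_T\sigma\varepsilon\|^2$.

**Lemma 4.** *On $\Omega(f)$, every pruning satisfies $K(T)\le\lambda^3\big(\Lambda(T)+n^{3/5}\big)$.*

*Proof.* Call a node *large* if it has more than $k$ distinct in-bag points, with $k$ as in (R4). Then $K(T)$ is at most $1$ plus $2k$ times the number of large nodes split in $T$.

In a large node $N$, one of the first $k$ responses differs from $\bar Y(N)$ by at least $\sigma/8$. Some initial segment of weight at most $k\log n$ therefore has a centred sum of absolute value at least $\sigma/16$. By (1), $\Delta(N)\ge1/\lambda$.

The score of the split of $N$ is $\langle\psi_N,Y\rangle$, where the vectors $\psi_N$ are orthonormal and constant on leaves. Hence $\sum_N\langle\psi_N,\sigma\varepsilon\rangle^2\le\Lambda(T)$. At most $4\lambda^2\Lambda(T)$ large split nodes can have $|\langle\psi_N,\sigma\varepsilon\rangle|\ge\Delta(N)/2$.

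Every other large split node has $|\langle\psi_N,f\rangle|\ge\Delta(N)/2$. Suppose that such a node has a child of weight at most $n^{2/5}$, and put $\omega=\operatorname{osc}_N(f)$. Then
$$1/\lambda\le\Delta(N)\le2\omega n^{1/5},$$
so $\omega\ge n^{-1/5}/(2\lambda)$. Since $f$ is Lipschitz, $N$ contains two intervals of length $c\omega$ on which the values of $f$ differ by at least $\omega/2$. By (R3), the noise in their means is $o(\omega)$. Now (5) gives $\Delta(N)\ge c\sqrt n\,\omega^2$. This forces $\omega\le Cn^{-3/10}$, a contradiction.

Both children of such a node therefore have weight above $n^{2/5}$. A binary tree of total weight at most $n$ has at most $n^{3/5}$ splits of this kind. Altogether, $K(T)\le1+2k\big(4\lambda^2\Lambda(T)+n^{3/5}\big)$. ∎

If the size condition holds, Proposition 1 applies. Otherwise Lemma 4 shows that $\bar\Lambda=B^{-1}\sum_b\Lambda(T_b)$ satisfies
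$$\mathbb E\bar\Lambda\ge n^{2/3}(\log n)^{-\kappa-13}.\tag{13}$$

Let $\mathcal V_i\subset[0,1]$ be the Voronoi cell of $X_i$ in the full sample. Its length is at least half the sum of two adjacent spacings, and this sum has a $\mathrm{Beta}(2,n-1)$ law. Thus
$$\mathbb E|\mathcal V_i|^{-1}\le2n,\qquad\Pr(|\mathcal V_i|<\delta/n)\le2\delta^2.\tag{14}$$
If $i$ is in-bag, then $\hat f_T$ is constant on the interior of $\mathcal V_i$.

*Part (a).* Define
$$\chi=\sum_i\frac{\varepsilon_i\,\mathbf 1_{\mathcal V_i}}{n|\mathcal V_i|}.$$
By (14), $\mathbb E\int\chi^2\le2$. Since all $w_i\in\{0,1\}$, for each tree
$$n\int(\hat f_T-f)\chi=\frac{\Lambda(T)}\sigma-\langle\varepsilon,f-\Pi_Tf\rangle+\sum_{w_i=0}\frac{\varepsilon_i}{|\mathcal V_i|}\int_{\mathcal V_i}(\hat f_T-f)+O\big(\max_i|\varepsilon_i|\big).$$
The last term comes from replacing $f$ by $f(X_i)$ on the in-bag cells.

By summation by parts and (R3), a leaf $I$ contributes at most $C|I|\lambda\sqrt n$ in absolute value to the second term. That term is therefore $O(\lambda\sqrt n)$ for all $T$.

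For a fixed in-bag rule, condition on the features, the multiplicities, the in-bag responses and the rule's random numbers. The third term is then centred Gaussian, with variance at most $n\big(\max_{w_i>0}|Y_i|+\|f\|_\infty\big)^2$. Its largest absolute value over at most $n$ rules has expectation $O(\sqrt n\log n)$.

Averaging over the trees and applying Cauchy–Schwarz gives
$$\sqrt{2\mathcal R}\ge\mathbb E\int(\hat F-f)\chi\ge\frac{\mathbb E\bar\Lambda}{\sigma n}-\frac{C\lambda}{\sqrt n}.$$
The claim follows from (13).

*Part (b).* Given the data, the pruned trees are i.i.d. Hence
$$\mathcal R\ge B^{-1}\,\mathbb E\int(\hat f_{T_1}-f)^2 .$$
Put $e_i=\hat f_{T_1}(X_i)-f(X_i)$. By orthogonality, $\sum_iw_ie_i^2\ge\Lambda(T_1)$. On $\Omega(f)$, each term of this sum is at most $C\lambda^3$.

Let $\delta=n^{-1/6}(\log n)^{-\kappa-13}$. By (14), indices with $|\mathcal V_i|<\delta/n$ contribute at most $C\lambda^3\delta^2n$ to the expected sum. This is negligible compared with (13). For every other in-bag index, integrate over a subinterval of $\mathcal V_i$ of length $\delta/n$ containing $X_i$ to get
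$$\int_{\mathcal V_i}(\hat f_{T_1}-f)^2\ge\frac\delta n\Big(\frac{e_i^2}2-\frac C{n^2}\Big).$$
Since $w_i\le\log n$ on $\Omega(f)$,
$$\mathbb E\int(\hat f_{T_1}-f)^2\ge\frac{c\,\delta\,\mathbb E\Lambda(T_1)}{n\log n}\ge c\,n^{-1/2}(\log n)^{-2\kappa-27}.$$
Dividing by $B\le n^{1/6}$ proves the claim. ∎

### A.5 Proof of Proposition 3

We show that on $\Omega(f)$ every leaf of a trimmed tree has length between $c\ell_0$ and $\lambda^4n^{-1/3}$. After a change of sign if necessary, Lemma 2 applies with $J=[0,1]$. Note that $\alpha=\lambda^5$.

*Nodes shorter than $\ell_0$ become leaves.* By induction from the bottom, both children of such a node $N$ are leaves when it is visited. Write $W=W(N)\ge2$ and $s_1=\mathrm{SSE}(L)+\mathrm{SSE}(R)$. The penalty in (2) is at least $2\alpha$. The information saved by the split is $W\log(\mathrm{SSE}(N)/s_1)$ if $s_1>0$, and $W(1+\log2)$ if $s_1=0$.

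If $W\le\lambda$, then (R4) gives $s_1=0$ or $s_1\ge n^{-24}/2$. The saving is therefore at most $C\lambda\log n$.

If $W>\lambda$, the heavier child contains at least $cW/(\log n)^2$ disjoint blocks of $k$ consecutive in-bag points. By (R4), each block contributes at least $\sigma^2/32$ to $s_1$, so $s_1\ge W/\lambda$. By (4), $\Delta(N)^2\le C\lambda^3$. The saving is at most $W\Delta(N)^2/s_1\le C\lambda^4$.

In both cases the split is removed. Only long nodes can keep their splits, so by Lemma 2 the leaves below a kept split have length at least $c\ell_0$.

*Nodes of length at least $\lambda^4n^{-1/3}$ keep their splits.* For a long node $N$, let $k_N$ count the splits of its current subtree, including its own. By the preceding paragraph, $k_N\le C|N|/\ell_0$.

The left side of (2) is at most
$$W(N)\log(2\pi v_N)+W(N)+3\alpha k_N\log n.$$
This follows by induction. For each child $I$ that is not a leaf, use $\log v_I+1\le\log v_N+v_I/v_N$, and then add the contributions of the two children.

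On the other hand, $\mathrm{SSE}(N)\le C\lambda^2W(N)$ by (R3), and $\mathrm{SSE}(N)-W(N)v_N\ge\Delta(N)^2$. Lemma 2 then gives
$$W(N)\log\frac{\mathrm{SSE}(N)}{W(N)v_N}\ge\frac{W(N)\Delta(N)^2}{\mathrm{SSE}(N)}\ge\frac{cn|N|^3}{\lambda^2}.$$
For $|N|\ge\lambda^4n^{-1/3}$ this exceeds $3\alpha k_N\log n$, so (2) holds.

The bounds on leaf lengths give $K(T)=O(n^{1/3})$. With (R3), they also give $\|\hat f_T-f\|_\infty\le C\lambda^4n^{-1/3}$. Convexity transfers the risk bound from one tree to the forest. ∎

### A.6 Proof of Proposition 4

A full tree predicts the response of the nearest in-bag observation. Let $m=\lceil n^{1/4}\rceil$, let $r$ be the distance from $x$ to that observation, and put $d_x=\min(x,1-x)$. Then $\Pr(r>t)\le e^{-mt}$. Given $r\le d_x$, the neighbour is equally likely to lie on either side of $x$. Taylor's theorem bounds the bias at $x$ by
$$C\,\mathbb Er^2+C\,\mathbb E[r\,\mathbf 1(r>d_x)]\le Cm^{-2}+Cm^{-1}e^{-md_x/2}.$$
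The integrated squared bias is therefore $O(m^{-3})$.

The average over all subsamples is a U-statistic of order $m$. Its variance is at most $m/n$ times that of its kernel (Hoeffding, 1948), and the kernel's variance is bounded. Using $B$ random subsamples adds $O(1/B)$. Hence $\mathcal R=O(m^{-3}+m/n+1/B)=O(n^{-3/4})$. ∎
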